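# A Necessary and Sufficient Condition for the First-Order Asymptotics of Dual Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual distributionally robust optimization (DRO), introduced by Jin, Laeven and Lam, regularizes the empirical loss by its maxiance. Their main limit theorem gives the asymptotic distribution of the optimal value when the losses form a Donsker class with a square integrable envelope. These assumptions exclude many of the heavy-tailed problems for which the model is intended. We determine exactly when the conclusion holds. In the same convex setting, it is equivalent to a deterministic condition that weighs the tails of the excess loss against the growth of the expected loss. In particular, the Donsker assumption can be deleted. Under quadratic growth, the envelope assumption can be replaced by finite variance at the optimum and a moment of order $4/3$ for the Lipschitz constant, and this exponent is sharp. We also characterize each convergence rate $n^{-(1-1/p)}$, $1<p\le 2$. Both characterizations include the sample average approximation as a special case.

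## 1 Introduction

Data-driven decisions are often assessed through an estimate of the optimal value

$$v=\min_{x\in\mathcal X}\mathbb E_{\mathbb P_0}[l(x,\xi)],\tag{1}$$

where $\mathbb P_0$ is known only through an i.i.d. sample $\xi_1,\dots,\xi_n$. The sample average approximation (SAA) substitutes the empirical distribution $\mathbb P_n$ for $\mathbb P_0$. DRO based on a $\phi$-divergence also perturbs the probabilities of the observations, which penalizes variance (Duchi et al. 2021). Jin, Laeven and Lam [JLL] proposed to perturb the outcomes instead. Their *dual* DRO model penalizes the maxiance $\overline{\mathtt m}_2$, or Gini mean difference, which is less sensitive to outliers.

The model provides a lower objective $\rho^\phi_{\delta,\mathbb P_n}$ and an upper objective $\mathcal R^\phi_{\delta,\mathbb P_n}$, both recalled in Section 2. For $\delta(n)=\sqrt{r/n}$, Theorem 6 of [JLL] states that

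$$\sqrt n\Big(\min_{x\in\mathcal X}\rho^\phi_{\delta(n),\mathbb P_n}(l(x,\xi))-v\Big)\rightsquigarrow\min_{x\in\mathcal X^*}\Big\{G(x)-\frac{\sqrt r}{2\kappa}\,\mathrm{dm}_{2,\mathbb P_0}(l(x,\xi))\Big\},\tag{2}$$

$$\sqrt n\Big(\min_{x\in\mathcal X}\mathcal R^\phi_{\delta(n),\mathbb P_n}(l(x,\xi))-v\Big)\rightsquigarrow\min_{x\in\mathcal X^*}\Big\{G(x)+\frac{\sqrt r}{2\kappa}\,\overline{\mathtt m}_{2,\mathbb P_0}(l(x,\xi))\Big\}.\tag{3}$$

Here $\mathcal X^*$ is the solution set of (1), $\kappa=\phi''(1)$, $\mathrm{dm}_2$ is the second dual moment, and $G$ is a centered Gaussian process with the covariance of the losses. Their setting is a positive, continuous, convex loss on a compact convex set. In addition, the theorem assumes that the losses form a Donsker class, that $\sup_x l(x,\xi)$ is square integrable, and that $\phi$ has four continuous derivatives near $1$.

To see what these assumptions leave open, suppose that we can move a fraction $x\in[0,1]$ of a sure unit cost to a random cost $\zeta_2\ge0$ with mean one. There is an adjustment cost $x^\gamma$, $\gamma>1$, and a square integrable background loss $\zeta_1\ge0$:

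$$l(x,\xi)=\zeta_1+(1-x)+x\zeta_2+x^\gamma,\qquad \xi=(\zeta_1,\zeta_2).\tag{4}$$

If $\zeta_2$ has infinite variance, so does the loss of every decision except the optimum $x=0$. The theorem then does not apply, and the empirical objective satisfies no functional central limit theorem. Nevertheless, our results show that for $\gamma=2$, (2) and (3) hold if and only if $u^{4/3}\,\mathbb P_0(\zeta_2>u)\to0$ as $u\to\infty$.

This paper makes three contributions:

- We give a necessary and sufficient condition for (2) and (3). It presupposes no entropy bound, envelope, Lipschitz constant or uniqueness of the solution. The function $\phi$ needs only a second-order expansion at $1$.
- We deduce that the Donsker assumption in Theorem 6 of [JLL] is superfluous, and we find the sharp tradeoff between tails and growth for Lipschitz losses.
- For each $p\in(1,2]$, we give a necessary and sufficient condition for convergence at rate $n^{-(1-1/p)}$. This covers problems with infinite variance at the optimum itself.

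We close with the related literature. The classical limit theorem for the SAA value is due to Shapiro [1991] and assumes a square integrable Lipschitz constant. Duchi et al. [2021] and Blanchet and Shapiro [2023] obtain DRO versions under Lipschitz or Donsker conditions. Krätschmer [2024] uses a uniform entropy integral and a square integrable envelope, and Nguyen et al. [2026] start from weak convergence of the whole objective process. These results allow nonconvex losses, but they give sufficient conditions that pass through a functional limit theorem. Banholzer et al. [2022] study almost sure and mean rates. For heavy tails, Liu and Tong [2024] prove entropy-free sample complexity bounds for convex SAA, and van Parys and Zwart [2025] analyze deviation probabilities at a fixed decision. We are not aware of an earlier necessary and sufficient condition for the limit law, even for SAA. Our condition is a quadratic analogue of the central condition of van Erven et al. [2015], which was introduced to obtain fast learning rates.

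Section 2 fixes the setting. Section 3 treats the limit distribution, Section 4 treats rates, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Dual DRO and Maxiance

Throughout, $\phi:[0,\infty)\to[0,\infty]$ is convex, $\phi(1)=0$, and $\phi(1+u)=\kappa u^2/2+o(u^2)$ as $u\to0$, for some $\kappa\in(0,\infty)$. Put $g(s)=\inf_{z\ge0}\{sz+\phi(z)\}$. For an integrable loss $Y\ge0$ and $\delta>0$, the dual DRO objectives are

$$\rho^\phi_{\delta,\mathbb P}(Y)=\frac1\delta\int_0^\infty g\big(\delta\,\mathbb P(Y>y)\big)\,\mathrm dy,\qquad \mathcal R^\phi_{\delta,\mathbb P}(Y)=\frac{\delta}{g(\delta)}\,\rho^\phi_{\delta,\mathbb P}(Y).$$

This is representation (13) of [JLL], which goes back to Ben-Tal et al. [1991]. For $\delta=0$ we set both objectives equal to $\mathbb E_{\mathbb P}Y$, so that SAA is included. With $Y'$ an independent copy of $Y$, the second dual moment and the maxiance are

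$$\mathrm{dm}_{2,\mathbb P}(Y)=\mathbb E\min\{Y,Y'\}=\int_0^\infty\mathbb P(Y>y)^2\,\mathrm dy,\qquad \overline{\mathtt m}_{2,\mathbb P}(Y)=\mathbb E_{\mathbb P}Y-\mathrm{dm}_{2,\mathbb P}(Y)=\tfrac12\mathbb E|Y-Y'|.$$

We use the mean-maxiance expansion of [JLL] in the following form, which is uniform over distributions.

**Proposition 1.** *There is a function $\omega$, depending only on $\phi$, with $\omega(\delta)\to0$ as $\delta\downarrow0$, such that for every $\mathbb P$ and every integrable $Y\ge0$,*

$$\Big|\rho^\phi_{\delta,\mathbb P}(Y)-\mathbb E_{\mathbb P}Y+\frac{\delta}{2\kappa}\mathrm{dm}_{2,\mathbb P}(Y)\Big|+\Big|\mathcal R^\phi_{\delta,\mathbb P}(Y)-\mathbb E_{\mathbb P}Y-\frac{\delta}{2\kappa}\overline{\mathtt m}_{2,\mathbb P}(Y)\Big|\le\delta\,\omega(\delta)\,\mathbb E_{\mathbb P}Y.$$

### 2.2 The Optimization Problem and Its Excess Loss

We assume throughout that $\mathcal X\subset\mathbb R^d$ is nonempty, compact and convex, and that $l(x,\xi)\in[0,\infty)$ is convex and continuous in $x$ and Borel in $\xi$. We write $l_x=l(x,\cdot)$ and $\mathbb E=\mathbb E_{\mathbb P_0}$, and assume that $F(x)=\mathbb E\,l_x$ is finite for at least one $x$. By Fatou's lemma $F$ is lower semicontinuous, so $\mathcal X^*$ is nonempty, compact and convex.

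For $y,y'\in\mathcal X^*$, the nonnegative variable $(l_y+l_{y'})/2-l_{(y+y')/2}$ has mean zero. By continuity and separability, we may therefore discard one null set and assume that $l(\cdot,\xi)$ is affine on $\mathcal X^*$.

Choose affinely independent $y_0,\dots,y_m\in\mathcal X^*$ that span the affine hull of $\mathcal X^*$. Let $\beta_0(x),\dots,\beta_m(x)$ be the barycentric coordinates of the orthogonal projection of $x$ onto this hull. Define

$$a_x=\sum_{i=0}^m\beta_i(x)\,l_{y_i},\qquad D_x=l_x-a_x,\qquad L=\max_{x\in\mathcal X}|a_x|.$$

Then $a_x$ is affine in $x$ and has mean $v$. The *excess loss* $D_x$ is convex and continuous in $x$, vanishes on $\mathcal X^*$, and satisfies $D_x\ge-L$ and $\mathbb ED_x=F(x)-v$. If the solution $x^*$ is unique, then $D_x=l_x-l_{x^*}$. If the losses on $\mathcal X^*$ are square integrable, so is $L$.

**Further Notation.** We write $\mathbb P_nf=n^{-1}\sum_if(\xi_i)$, $u_+=\max\{u,0\}$, and $\Pr$ for probability under i.i.d. sampling from $\mathbb P_0$. The parameter $\delta(n)\ge0$ may be any measurable function of the sample. We let $J_n(x)$ denote either $\rho^\phi_{\delta(n),\mathbb P_n}(l_x)$ or $\mathcal R^\phi_{\delta(n),\mathbb P_n}(l_x)$, and put $V_n=\min_{\mathcal X}J_n$. As a linear combination of order statistics, $J_n$ is continuous in $x$ and measurable in the sample. By Proposition 1, whenever $\delta(n)$ is small enough,

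$$|J_n(x)-\mathbb P_nl_x|\le\frac{\delta(n)}{\kappa}\,\mathbb P_nl_x\qquad\text{for all }x\in\mathcal X.\tag{5}$$

## 3 Limit Distribution of Dual DRO Estimators

For $t>0$, define

$$\Lambda(t)=\sup_{x\in\mathcal X}\mathbb E\big[(1-tD_x)_+^2\big]-1\ \ge0.$$

Our condition is

$$\mathbb E\,l_y^2<\infty\ \text{ for all }y\in\mathcal X^*,\qquad\text{and}\qquad\Lambda(t)=o(t^2)\ \text{ as }t\downarrow0.\tag{C}$$

To interpret it, let $H(u)=u^2$ for $u\le1$ and $H(u)=2u-1$ for $u>1$, so that $(1-u)_+^2=1-2u+H(u)$. When $F$ is finite,

$$\Lambda(t)=\sup_{x\in\mathcal X}\big\{\mathbb EH(tD_x)-2t\,(F(x)-v)\big\}.\tag{6}$$

Thus a decision may have a heavy-tailed loss, provided that its suboptimality compensates for a truncated second moment. We can now state the main theorem.

**Theorem 1.** *Let $r\ge0$ and $\sqrt n\,\delta(n)\to\sqrt r$ in probability.*

1. *If (C) holds, then (2) and (3) hold.*
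2. *If the losses on $\mathcal X^*$ are square integrable but (C) fails, then neither (2) nor (3) holds.*
3. *If $\mathbb E\,l_y^2=\infty$ for some $y\in\mathcal X^*$, then neither left-hand side is bounded in probability.*

*Hence each of (2) and (3) is equivalent to (C).*

Condition (C) involves neither $\phi$ nor $r$. At this scale, maxiance regularization changes the limit but leaves unchanged the class of problems for which the limit is valid. Since $\delta(n)$ may depend on the data, the coverage formulas (24) and (25) and Theorem 7 of [JLL] also hold under (C), for a unique solution with positive loss variance.

The main difficulty in part 1 is that (C) concerns one decision at a time, whereas the minimizer depends on the sample. A functional limit theorem is not available to bridge this gap. We use a one-sided inequality instead.

**Proposition 2.** *For every $d$ and $\varepsilon\in(0,1)$ there is a finite constant $C(d,\varepsilon)$ with the following property. Let $Z(x,\xi)\in[-1,\infty)$ be convex and continuous in $x\in\mathcal X$ and Borel in $\xi$. If $\sup_x\mathbb E\,e^{-Z(x,\xi)}\le1+1/n$, then*

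$$\Pr\Big(\min_{x\in\mathcal X}\sum_{i=1}^nZ(x,\xi_i)<-C(d,\varepsilon)\Big)\le\varepsilon.$$

The constant does not depend on $n$, $\mathcal X$, $Z$ or $\mathbb P_0$. This matters because even a factor $\log n$ would leave a gap between sufficiency and necessity.

We next give two ways to verify (C).

**Corollary 1.** *If $\{l_x^2:x\in\mathcal X,\ \operatorname{dist}(x,\mathcal X^*)\le\tau\}$ is uniformly integrable for some $\tau>0$, then (C) holds. In particular, Theorem 6 of [JLL] remains true without its Donsker assumption.*

The Donsker property does not follow from the remaining assumptions. On the unit disc, choose unit vectors $e_j$ and numbers $c_j<1$ such that the caps $\{x:e_j^Tx>c_j\}$ are disjoint. Let $\epsilon_j$ be the binary digits of a uniform variable $\xi$, and put

$$l(x,\xi)=1+\sum_{j\ge1}\frac{\epsilon_j}{(\log(j+1))^{1/4}}\cdot\frac{(e_j^Tx-c_j)_+}{1-c_j}.$$

This loss is bounded, convex and continuous. The Gaussian variables $G(e_j)$ are independent with variances $(\log(j+1))^{-1/2}/4$. They are almost surely unbounded, so the class is not Donsker.

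**Corollary 2.** *Let $\gamma>1$ and $\alpha=2\gamma/(\gamma+1)$. Suppose that the losses on $\mathcal X^*$ are square integrable, that $F(x)\ge v+c\operatorname{dist}(x,\mathcal X^*)^\gamma$ for some $c>0$, and that $|l_x-l_{x'}|\le M(\xi)\|x-x'\|$. If $u^\alpha\,\mathbb P_0(M>u)\to0$ as $u\to\infty$, then (C) holds.*

*The tail condition is sharp: for the loss (4), (C) holds if and only if $u^\alpha\,\mathbb P_0(\zeta_2>u)\to0$.*

## 4 Convergence Rates of Dual DRO Estimators

When (C) fails, we can still determine which polynomial rates are attained. For this purpose we center the loss at $v$ and define

$$\Lambda_0(t)=\sup_{x\in\mathcal X}\mathbb E\big[(1-t(l_x-v))_+^2\big]-1\ \ge0.$$

**Theorem 2.** *Let $p\in(1,2]$ and $\delta(n)=O_P(n^{-(1-1/p)})$. For either dual DRO estimator,*

$$V_n-v=O_P\big(n^{-(1-1/p)}\big)\quad\Longleftrightarrow\quad\Lambda_0(t)=O(t^p)\ \text{ as }t\downarrow0.$$

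*For $p<2$, both statements are also equivalent to*

$$v-\inf_{x\in\mathcal X}\mathbb E\min\{l_x,T\}=O(T^{1-p})\quad\text{as }T\to\infty.\tag{7}$$

The case $p=2$ identifies all problems in our setting that attain the $O_P(1/\sqrt n)$ rate of [JLL]. By (7), slower rates are governed by how much the optimal value falls when the loss is capped.

## 5 Conclusion

For nonnegative convex losses in fixed dimension, we characterized both the limit law and the polynomial convergence rates of the dual DRO value. The criteria are deterministic, and they coincide with those for SAA. The limit law therefore extends to many problems that admit no functional central limit theorem. We have not identified the other limit laws that can arise when (C) fails.

## Appendix

## EC.1 Proofs

Three technical lemmas are stated and proved at the end of this section. We also use the inequality

$$e^{-u/2}\le\tfrac34+\tfrac14(1-u)_+^2,\qquad u\ge-1.\tag{EC.1}$$

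For $|u|\le1$ it follows from $e^s\le1+s+s^2$ with $s=-u/2$, and for $u>1$ from $e^{-1/2}<3/4$.

**Proof of Proposition 1.** For $s\ge0$ we have $s-g(s)=\sup_{0\le u\le1}\{su-\phi(1-u)\}$. Given $\eta\in(0,\kappa)$, choose $u_0\in(0,1)$ such that $\phi(1-u)$ lies between $(\kappa-\eta)u^2/2$ and $(\kappa+\eta)u^2/2$ on $[0,u_0]$. By convexity, $\phi(1-u)\ge u\,\phi(1-u_0)/u_0$ for $u\ge u_0$. For small $s$ the supremum can thus be restricted to $[0,u_0]$, and it lies between $s^2/(2(\kappa+\eta))$ and $s^2/(2(\kappa-\eta))$.

Hence $g(s)=s-s^2/(2\kappa)+o(s^2)$. Uniformly in $u\in[0,1]$, this gives

$$\frac{g(\delta u)}{\delta}=u-\frac{\delta}{2\kappa}u^2+u\,o(\delta),\qquad\frac{g(\delta u)}{g(\delta)}=u+\frac{\delta}{2\kappa}(u-u^2)+u\,o(\delta).$$

Substitute $u=\mathbb P(Y>y)$ and integrate over $y$. □

**Proof of Theorem 1.** For part 3, Fatou's lemma gives $\Lambda_0(t)/t^2\ge\mathbb EH(t(l_y-v))/t^2\to\infty$. The claim then follows from Theorem 2 with $p=2$, whose proof does not use Theorem 1.

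From now on the losses on $\mathcal X^*$ are square integrable, so that

$$\mathbb P_0(tL>1)\le t^2\,\mathbb E[L^2\mathbf 1\{tL>1\}]=o(t^2).\tag{EC.2}$$

*Step 1: the problem restricted to $\mathcal X^*$.* Let $B_n(x)$ be $-\frac{\sqrt r}{2\kappa}\mathrm{dm}_{2,\mathbb P_n}(l_x)$ or $\frac{\sqrt r}{2\kappa}\overline{\mathtt m}_{2,\mathbb P_n}(l_x)$, according to the estimator. Let $B$ be its population counterpart on $\mathcal X^*$. Proposition 1 gives

$$\sqrt n\,J_n(x)=\sqrt n\,\mathbb P_nl_x+B_n(x)+e_n(x)\,\mathbb P_nl_x,\qquad\sup_x|e_n(x)|=o_P(1).\tag{EC.3}$$

The representations of $\mathrm{dm}_2$ and $\overline{\mathtt m}_2$ by two independent copies give

$$|B_n(x)-B_n(x')|\le\frac{\sqrt r}{\kappa}\,\mathbb P_n|l_x-l_{x'}|,\tag{EC.4}$$

and likewise for $B$.

On $\mathcal X^*$ we have $l_y=\sum_i\beta_i(y)l_{y_i}$. By (EC.4), the functions $B_n$ are therefore almost surely equi-Lipschitz there. They converge to $B$ at each point by the strong law for U-statistics, and hence uniformly. The multivariate central limit theorem for $(l_{y_0},\dots,l_{y_m})$ shows that $y\mapsto\sqrt n(\mathbb P_nl_y-v)$ converges weakly to $G$ in $C(\mathcal X^*)$. With $V_n^*=\min_{\mathcal X^*}J_n$, we obtain

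$$\sqrt n\,(V_n^*-v)\rightsquigarrow\min_{\mathcal X^*}(G+B).$$

We claim that $\sqrt n(V_n-v)$ has this same limit if and only if

$$\sqrt n\,(V_n^*-V_n)\to0\quad\text{in probability}.\tag{EC.5}$$

Sufficiency is Slutsky's lemma. Conversely, if the limits agree, the nonnegative variable $\arctan(\sqrt n(V_n^*-v))-\arctan(\sqrt n(V_n-v))$ has mean tending to zero. Since both arguments are tight, (EC.5) follows.

*Step 2: (C) controls the excess loss.* Fix $R>0$. Put $t=R/\sqrt n$ and $Z(x,\cdot)=\frac t2D_x\mathbf 1\{tL\le1\}$. By (EC.1), (EC.2) and (C),

$$\sup_x\mathbb E\,e^{-Z(x,\xi)}\le1+\tfrac14\Lambda(t)+\tfrac14\mathbb P_0(tL>1)=1+o(1/n).$$

Proposition 2 thus applies for large $n$. By (EC.2), with probability tending to one all observations satisfy $tL\le1$. Therefore

$$\limsup_n\Pr\Big(\sqrt n\min_x\mathbb P_nD_x<-2C(d,\varepsilon)/R\Big)\le\varepsilon.$$

Since $R$ and $\varepsilon$ are arbitrary and $D_x=0$ on $\mathcal X^*$,

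$$\sqrt n\min_x\mathbb P_nD_x=o_P(1).\tag{EC.6}$$

*Step 3: (C) implies (EC.5).* Let $\hat x$ be a measurable minimizer of $J_n$, and let $\hat y$ be its nearest point in $\mathcal X^*$. From $V_n\le V_n^*$ and (5), we get $\mathbb P_nl_{\hat x}\le v+o_P(1)$.

We first apply the consistency argument of Wald [1949]. By monotone convergence, each $x\notin\mathcal X^*$ has a neighborhood $O$ in $\mathcal X$ with $\mathbb E\inf_{x'\in O}l_{x'}>v$. For each $\tau>0$, finitely many such neighborhoods cover $\{x:\operatorname{dist}(x,\mathcal X^*)\ge\tau\}$. The law of large numbers then yields $\|\hat x-\hat y\|=o_P(1)$.

Next, the variable $\max\{(l_y-l_x)_+:y\in\mathcal X^*,\ x\in\mathcal X,\ \|x-y\|\le\tau\}$ is at most $L$ and decreases to zero as $\tau\downarrow0$. Dominated convergence and the law of large numbers give $\mathbb P_n(l_{\hat y}-l_{\hat x})_+=o_P(1)$. Since $\mathbb P_nl_{\hat y}=v+o_P(1)$,

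$$0\le\mathbb P_n|l_{\hat x}-l_{\hat y}|=\mathbb P_n(l_{\hat x}-l_{\hat y})+2\,\mathbb P_n(l_{\hat y}-l_{\hat x})_+\le o_P(1).$$

By (EC.4), $B_n(\hat x)-B_n(\hat y)=o_P(1)$. Moreover, the $\beta_i$ are affine and sum to one, so

$$\sqrt n\,\mathbb P_n(a_{\hat x}-a_{\hat y})=\sum_i\big(\beta_i(\hat x)-\beta_i(\hat y)\big)\sqrt n\,(\mathbb P_nl_{y_i}-v)=o_P(1).$$

Combining these estimates with (EC.3) and (EC.6),

$$0\ge\sqrt n\,(V_n-V_n^*)\ge\sqrt n\,\big(J_n(\hat x)-J_n(\hat y)\big)=\sqrt n\,\mathbb P_nD_{\hat x}+o_P(1)\ge-o_P(1).$$

This proves part 1.

*Step 4: failure of (C) contradicts (EC.5).* Suppose that (C) fails. Then there are $\eta>0$, $t_j\downarrow0$ and $x_j\in\mathcal X$ with $\mathbb E(1-t_jD_{x_j})_+^2\ge1+2\eta t_j^2$. By Lemma EC.1.1 we may assume that $x_j$ converges to a point of $\mathcal X^*$. Hence $D_{x_j}\to0$ pointwise.

Put $Y_j=t_jD_{x_j}\mathbf 1\{t_jL\le1\}\ge-1$. Let $w_j,\lambda_j,\sigma_j,\mathbb Q_j$ and $n_j=\lceil K^2/\sigma_j^2\rceil$ be as in Lemma EC.1.2, with $K\ge36$ to be chosen below. On $\{t_jL>1\}$ we have $(1-t_jD_{x_j})_+^2\le4t_j^2L^2$. By (EC.2), for large $j$,

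$$\eta t_j^2\le\lambda_j\le\sigma_j^2\le4t_j\,\mathbb EL.$$

In particular, $n_j\to\infty$ and $n_j=O(t_j^{-2})$.

The variables $|w_j-1|/\sigma_j$ are bounded in $L^2(\mathbb P_0)$. They are at most $|D_{x_j}|/\sqrt\eta$, so they tend to zero pointwise, and hence weakly in $L^2(\mathbb P_0)$. Since $\mathbb Ea_x=v$ and $\mathbb Ew_j\ge1/2$,

$$\max_x|\mathbb E_{\mathbb Q_j}a_x-v|\le2\,\mathbb E\big[|w_j-1|(L+v)\big]=o(\sigma_j)=o(n_j^{-1/2}).\tag{EC.7}$$

Write $n=n_j$, and consider an i.i.d. sample from $\mathbb Q_j$, whose density is at most $4$. Three estimates hold.

- The mean of $\sqrt n\max_x|\mathbb P_na_x-\mathbb E_{\mathbb Q_j}a_x|$ is at most $C_1=2\sum_i\max_x|\beta_i(x)|\,(\mathbb E\,l_{y_i}^2)^{1/2}$. This variable therefore exceeds $4C_1$ with probability at most $1/4$.
- By Lemma EC.1.2, $\mathbb P_nY_j>-\sigma_j^2/6$ with probability at most $1/9$.
- Some observation has $t_jL>1$ with probability at most $4n\,\mathbb P_0(t_jL>1)=o(1)$.

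Put $C_2=4C_1+1$, which does not depend on $K$, and note that $\sqrt n\,\sigma_j^2/t_j\ge K\sqrt\eta$. Together with (EC.7), the three estimates show that for large $j$ the event

$$E_j=\Big\{\sqrt n\max_x|\mathbb P_na_x-v|\le C_2,\quad\sqrt n\,\mathbb P_nD_{x_j}\le-K\sqrt\eta/6\Big\}$$

has $\mathbb Q_j^n$-probability at least $1/2$. Lemma EC.1.2 gives $\Pr(E_j)\ge e^{-8K^2}/4$.

Let $c=(\sqrt r+1)/\kappa$, and choose $K$ so that $K\sqrt\eta/6\ge2(cv+C_2)+1$. By (5), with probability tending to one, $|J_n(x)-\mathbb P_nl_x|\le c\,n^{-1/2}\mathbb P_nl_x$ for all $x$. On the intersection of this event with $E_j$,

$$\sqrt n\,(V_n-v)\le cv+C_2-K\sqrt\eta/6,\qquad\sqrt n\,(V_n^*-v)\ge-(cv+C_2).$$

Thus, along $n_j$, we have $\sqrt n(V_n^*-V_n)\ge1$ with probability bounded away from zero. This contradicts (EC.5) and proves part 2. □

**Proof of Proposition 2.** We first bound the sum on a region adapted to the distribution, and then use Lemma EC.1.3 to exclude negative values on its outer faces.

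By passing to the affine hull, we may assume that $\mathcal X$ has nonempty interior. Put $k=d+1$. If $n<k$, the sum is at least $-k$, so assume $n\ge k$. Define

$$A=2k\Big(1+\log\frac{4k^2}{\varepsilon}\Big),\qquad \bar w=k\log(1+4/\theta)+42k^2A,\qquad b=\frac{2k\bar w}{\varepsilon},\qquad h=k(b+1).$$

Here $1/\theta\ge k$ is an integer so large that $\theta h\le1$. Such a choice exists because $\theta\log(1/\theta)\to0$. All these constants depend only on $d$ and $\varepsilon$, and $A\ge3$.

*Step 1: homogenization and choice of coordinates.* On the convex cone $\mathcal C=\{(s,sx):s\ge0,\ x\in\mathcal X\}\subset\mathbb R^k$, define $z_u=sZ(x,\cdot)$ and $s(u)=s$ for $u=(s,sx)$. The map $u\mapsto z_u$ is continuous, positively homogeneous and subadditive, and $z_u\ge-s(u)$. By Jensen's inequality,

$$\mathbb E\,e^{-z_u}\le1+1/n\qquad\text{if }s(u)\le1.\tag{EC.8}$$

Let

$$U=\{u\in\mathcal C:s(u)\le1/2\},\qquad\mathcal K=\{u\in U:\mathbb E\,e^{-\theta z_u}\ge1-A/n\}.$$

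By bounded convergence, $\mathcal K$ is compact and contains a neighborhood of $0$ in $U$. It therefore spans $\mathbb R^k$.

As in the construction of an Auerbach basis, choose $u_1,\dots,u_k\in\mathcal K$ to maximize $|\det(u_1,\dots,u_k)|$. Write $u=\sum_jc_j(u)u_j$ and $N(u)=\max_j|c_j(u)|$. Cramer's rule gives $N\le1$ on $\mathcal K$. Put $U_2=\{u\in U:N(u)\le2\}$.

*Step 2: removing large observations.* Let $Y_j=1-e^{-\theta z_{u_j}}$. The definition of $\mathcal K$ and (EC.8), applied at $2\theta u_j$, give

$$\mathbb EY_j\le A/n,\qquad\mathbb EY_j^2=1-2\,\mathbb Ee^{-\theta z_{u_j}}+\mathbb Ee^{-2\theta z_{u_j}}\le3A/n.$$

The set $\mathcal N=\bigcup_j\{Y_j>1/2\}$ thus has probability at most $12kA/n$. For $I\subset\{1,\dots,n\}$, define

$$S_I(u)=\sum_{i\in I}z_u(\xi_i),\qquad T_I(u)=\sum_{i\in I}z_u(\xi_i)\mathbf 1\{\xi_i\notin\mathcal N\}.$$

On $U$ we have $S_I\ge T_I-\nu$, where $\nu$ is the number of observations in $\mathcal N$ and $\mathbb E\nu\le12kA$.

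Since $-\log(1-y)\le y+y^2$ for $y\le1/2$, and $1+y+y^2\ge0$ for all $y$, we have $\theta z_{u_j}\mathbf 1_{\mathcal N^c}\le Y_j+Y_j^2+\mathbf 1_{\mathcal N}$. The sum $\sum_{i\in I}Y_j(\xi_i)$ has mean at most $A$ and variance at most $3A$. Consequently,

$$\theta\,\mathbb E\big[T_I(u_j)_+\big]\le A+\sqrt{3A}+3A+12kA\le17kA.\tag{EC.9}$$

*Step 3: a bound on $U_2$.* Let $\mathcal G$ consist of the points $u\in\mathcal C$ with $s(u)\le1$ and $c_j(u)\in\theta\mathbb Z\cap[-2,2]$ for all $j$. It has at most $(1+4/\theta)^k$ elements. For $u\in\mathcal G$, (EC.8) gives

$$\mathbb E\,e^{-T_I(u)}\le\big(1+1/n+\mathbb P_0(\mathcal N)\big)^{n}\le e^{13kA}.$$

By Jensen's inequality, $\mathbb E\max_{\mathcal G}(-T_I)\le k\log(1+4/\theta)+13kA$.

Given $u\in U_2$, round each $c_j(u)$ *up* to a multiple of $\theta$. This produces $u'=u+\sum_j\tau_ju_j\in\mathcal C$ with $0\le\tau_j\le\theta$ and $s(u')\le(1+k\theta)/2\le1$. Hence $u'\in\mathcal G$. Subadditivity gives $T_I(u')\le T_I(u)+\theta\sum_jT_I(u_j)_+$, so

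$$0\le W_I:=\max_{U_2}(-S_I)\le\nu+\max_{\mathcal G}(-T_I)+\theta\sum_jT_I(u_j)_+.$$

With (EC.9), we conclude that $\mathbb EW_I\le\bar w$.

*Step 4: extension to $U$.* Take disjoint blocks $I_1,\dots,I_k$ of size $\lfloor n/k\rfloor\ge n/(2k)$, and write $S=S_{\{1,\dots,n\}}$. The unused observations contribute at least $-k$ to $S$ on $U$. By Markov's inequality, with probability at least $1-\varepsilon/2$ we have $W_{I_j}\le b$ for every $j$. On this event, $S\ge-h$ on $U_2$.

Suppose that this event occurs and that $S(u)<-h$ for some $u\in U$. Then $N(u)>2$. The point $\tilde u=2u/N(u)$ lies on one of the $2k$ faces $\{u\in U_2:c_i(u)=\pm2\}$ and satisfies $S(\tilde u)<0$. Every block sum at $\tilde u$ is at least $-b$, so every block sum is also at most $(k-1)b+k\le h$.

Each face is compact and convex, has dimension at most $d$, and is disjoint from $\mathcal K$. For a fixed point $u$ on a face,

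$$\Pr\big(S_{I_1}(u)\le h\big)\le e^{\theta h}\big(\mathbb E\,e^{-\theta z_u}\big)^{\lfloor n/k\rfloor}\le e^{1-A/(2k)}=\frac{\varepsilon}{4k^2}.$$

Apply Lemma EC.1.3 to the functions $S_{I_j}-h$ on each nonempty face. The probability that some face contains a point where all $k$ block sums are at most $h$ is bounded by $2k\cdot k\cdot\varepsilon/(4k^2)=\varepsilon/2$.

Thus $\min_US\ge-h$ with probability at least $1-\varepsilon$. Taking $s=1/2$ proves the claim with $C(d,\varepsilon)=2h$. □

**Proof of Corollary 1.** The losses on $\mathcal X^*$ are square integrable. If (C) fails, there are $\eta>0$, $t_j\downarrow0$ and $x_j$ with $\mathbb E(1-t_jD_{x_j})_+^2\ge1+\eta t_j^2$. By Lemma EC.1.1, we may assume that $x_j$ converges to a point of $\mathcal X^*$. Uniform integrability then gives $\mathbb ED_{x_j}^2\to0$. Since $\mathbb ED_{x_j}\ge0$,

$$\mathbb E(1-t_jD_{x_j})_+^2\le1+t_j^2\,\mathbb ED_{x_j}^2=1+o(t_j^2),$$

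which is a contradiction. □

**Proof of Corollary 2.** Note that $1<\alpha<\min\{2,\gamma\}$. In particular, $M$ is integrable and $F$ is finite. With $\varrho=\operatorname{dist}(x,\mathcal X^*)$, we have $|D_x|\le M'\varrho$, where $M'=M+C\sum_il_{y_i}$ for a constant $C$. The variable $M'$ satisfies the same tail condition as $M$. Since $D_x\ge-L$,

$$H(tD_x)\le t^2L^2\mathbf 1\{tL>1\}+2\min\{(t\varrho M')^2,\ t\varrho M'\}.$$

The function $u^{-\alpha}\min\{u,1\}$ is integrable on $(0,\infty)$. By dominated convergence, as $s\downarrow0$,

$$\mathbb E\min\{(sM')^2,sM'\}\le2\int_0^\infty\min\{u,1\}\,\mathbb P_0(M'>u/s)\,\mathrm du=o(s^\alpha).$$

Fix $\eta>0$. Since $\varrho$ is bounded on $\mathcal X$, (6) gives, for small $t$,

$$\Lambda(t)\le o(t^2)+\sup_{\varrho\ge0}\{\eta(t\varrho)^\alpha-2ct\varrho^\gamma\}=o(t^2)+t^2\sup_{u\ge0}\{\eta u^\alpha-2cu^\gamma\},$$

where we substituted $\varrho=t^{1/\gamma}u$. The last supremum tends to zero as $\eta\downarrow0$, which proves (C).

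For the loss (4), we have $D_x=x(\zeta_2-1)+x^\gamma$ and $F(x)-v=x^\gamma$. Sufficiency follows with $M=|\zeta_2-1|+\gamma$.

Conversely, suppose that $\mathbb P_0(\zeta_2>u)\ge c_0u^{-\alpha}$ along a sequence $u\to\infty$, with $c_0>0$. Fix $\theta\in(0,1)$ with $4\theta^{\gamma-1}\le c_0/2$. Take $t=2u^{-\alpha/2}/\theta$ and $x=\theta u^{-1/(\gamma+1)}$, so that $tx=2/u$. For $u\ge2$ we have $tD_x\ge1$ on $\{\zeta_2>u\}$. Hence (6) yields

$$\Lambda(t)\ge(c_0-4\theta^{\gamma-1})u^{-\alpha}\ge c_0\theta^2t^2/8,$$

and (C) fails. □

**Proof of Theorem 2.** By (5), it suffices to treat $V_n=\min_x\mathbb P_nl_x$.

Suppose that $\Lambda_0(t)=O(t^p)$. Take $t=cn^{-1/p}$ with $c>0$ so small that $\Lambda_0(t)\le1/n$ and $tv\le1$ for large $n$. By (EC.1), Proposition 2 applies to $Z(x,\cdot)=t(l_x-v)/2$. It gives $(v-V_n)_+=O_P(1/(nt))$.

For the upper bound, fix $y\in\mathcal X^*$. The variable $Y=t(l_y-v)$ has mean zero and satisfies $\mathbb EH(Y)\le1/n$. Splitting $Y$ at $1$ and centering both parts gives

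$$\mathbb E\,|n\mathbb P_nY|\le\big(n\,\mathbb E[Y^2\mathbf 1\{Y\le1\}]\big)^{1/2}+2n\,\mathbb E[Y\mathbf 1\{Y>1\}]\le3.$$

Thus $V_n\le\mathbb P_nl_y=v+O_P(1/(nt))$, and the stated rate follows.

Conversely, suppose that $\Lambda_0(t)$ is not $O(t^p)$. Choose $t_j\downarrow0$ and $x_j$ such that $Y_j=t_j(l_{x_j}-v)$ and $\lambda_j=\mathbb E(1-Y_j)_+^2-1$ satisfy $\lambda_j/t_j^p\to\infty$. For large $j$, Lemma EC.1.2 applies with $K=24$. We have $\sigma_j^2\le4t_jv\to0$, so $n_j\to\infty$. With probability bounded away from zero, $\mathbb P_{n_j}Y_j\le-\sigma_j^2/6$. On this event, since $n_j\ge\sigma_j^{-2}$,

$$n_j^{1-1/p}(v-V_{n_j})\ge\frac{\sigma_j^{2/p}}{6t_j}\ge\frac16\Big(\frac{\lambda_j}{t_j^p}\Big)^{1/p}\to\infty.$$

Hence the rate fails.

It remains to treat (7). Denote its left-hand side by $\Delta(T)\in[0,v]$. For $u\ge0$, put

$$\psi(u)=\tfrac12\big(1-(1-u)_+^2\big)=\int_0^1\min\{u,s\}\,\mathrm ds\le\min\{u,1\},$$

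and let $\Theta(t)=\sup_x\{tv-\mathbb E\psi(tl_x)\}$. Direct substitution gives

$$\Lambda_0(t)=2(1+tv)^2\,\Theta\Big(\frac t{1+tv}\Big)-t^2v^2,\qquad t\Delta(1/t)\le\Theta(t)\le t\int_0^1\Delta(s/t)\,\mathrm ds.$$

So $\Lambda_0(t)=O(t^p)$ if and only if $\Theta(t)=O(t^p)$, and the latter implies (7). If (7) holds, then $\Delta(T)\le CT^{1-p}$ for all $T>0$ and some $C$. For $p<2$, this gives $\Theta(t)\le Ct^p/(2-p)$. □

**Lemma EC.1.1.** *Suppose that $\mathbb EL^2<\infty$, $t_j\downarrow0$ and $\mathbb E(1-t_jD_{x_j})_+^2\ge1$. Then every limit point of $(x_j)$ belongs to $\mathcal X^*$.*

*Proof.* Assume that $x_j\to y$. The variables $[1-(1-t_jD_{x_j})_+^2]/(2t_j)$ have nonpositive means and converge pointwise to $D_y$. For $t_j\le1$ they are bounded below by $-L-L^2/2$. Fatou's lemma gives $F(y)-v=\mathbb ED_y\le0$. □

The next lemma is a second-moment change of measure, of the kind used in Le Cam's theory of contiguity.

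**Lemma EC.1.2.** *Let $Y=Y(\xi)\ge-1$ and $w=(1-Y)_+$, and suppose that $\lambda=\mathbb Ew^2-1>0$. Put $\sigma^2=\lambda+\mathbb E(w-1)^2$. Then $\sigma^2\le4\,\mathbb E(-Y)_+$.*

*If $\sigma\le1/2$, then $\mathbb Ew\ge1/2$, and the density $\mathrm d\mathbb Q/\mathrm d\mathbb P_0=w/\mathbb Ew$ is at most $4$. In that case, for $K\ge1$, $n=\lceil K^2/\sigma^2\rceil$ and every event $E$ of the sample,*

$$\mathbb Q^n\big(\mathbb P_nY>-\sigma^2/6\big)\le144/K^2,\qquad\mathbb P_0^n(E)\ge e^{-8K^2}\,\mathbb Q^n(E)^2.$$

*Proof.* We have $0\le w\le2$, and $Y=1-w$ wherever $w>0$. Hence

$$\sigma^2=2\,\mathbb E[w^2-w]=-2\,\mathbb E[wY]\le4\,\mathbb E(-Y)_+.$$

If $\sigma\le1/2$, then $|\mathbb Ew-1|\le1/2$, which gives the bound on the density. It also gives $\mathbb E_{\mathbb Q}Y\le-\sigma^2/3$ and $\mathbb E_{\mathbb Q}Y^2\le4\,\mathbb E(1-w)^2\le4\sigma^2$. The first probability bound now follows from Chebyshev's inequality.

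Finally, $\mathbb E(w/\mathbb Ew)^2\le1+4\sigma^2$ and $n\sigma^2\le2K^2$. By the Cauchy–Schwarz inequality, $\mathbb Q^n(E)^2\le(1+4\sigma^2)^n\,\mathbb P_0^n(E)\le e^{8K^2}\mathbb P_0^n(E)$. □

The last lemma adapts the lexicographic proof of the fractional Helly theorem (Matoušek 2002, Section 8.1). The same idea underlies the scenario bounds of Calafiore and Campi [2005].

**Lemma EC.1.3.** *Let $f_1,\dots,f_{d+1}$ be i.i.d. random continuous convex functions on a nonempty compact convex set $\mathcal F\subset\mathbb R^d$. Then*

$$\Pr\big(\exists u\in\mathcal F:\ f_j(u)\le0\text{ for all }j\big)\le(d+1)\sup_{u\in\mathcal F}\Pr\big(f_1(u)\le0\big).$$

*Proof.* Put $C_j=\{u\in\mathcal F:f_j(u)\le0\}$. Let $u^{(j)}$ be the lexicographic minimum of $\mathcal F\cap\bigcap_{i\ne j}C_i$ whenever this set is nonempty. It is measurable, being obtained by successive linear minimizations over measurable compact sets (Rockafellar and Wets 1998, Chapter 14). It depends only on $(f_i)_{i\ne j}$.

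Suppose that $\bigcap_jC_j$ is nonempty, with lexicographic minimum $u^\circ$. The set $C_0$ of points of $\mathcal F$ that strictly precede $u^\circ$ is convex, and $C_0\cap C_1\cap\dots\cap C_{d+1}=\emptyset$. By Helly's theorem, some $d+1$ of these sets have empty intersection. They must include $C_0$, so they omit one $C_j$ with $j\ge1$. For this $j$ we have $u^{(j)}=u^\circ\in C_j$.

For each fixed $j$, independence shows that $u^{(j)}$ exists and belongs to $C_j$ with probability at most $\sup_u\Pr(f_1(u)\le0)$. A union bound finishes the proof. □

## References

Dirk Banholzer, Jörg Fliege, and Ralf Werner. On rates of convergence for sample average approximations in the almost sure sense and in mean. *Mathematical Programming*, 191:307–345, 2022.

Aharon Ben-Tal, Adi Ben-Israel, and Marc Teboulle. Certainty equivalents and information measures: Duality and extremal principles. *Journal of Mathematical Analysis and Applications*, 157(1):211–236, 1991.

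Jose Blanchet and Alexander Shapiro. Statistical limit theorems in distributionally robust optimization, 2023. arXiv:2303.14867.

Giuseppe Calafiore and Marco C. Campi. Uncertain convex programs: Randomized solutions and confidence levels. *Mathematical Programming*, 102:25–46, 2005.

John C. Duchi, Peter W. Glynn, and Hongseok Namkoong. Statistics of robust optimization: A generalized empirical likelihood approach. *Mathematics of Operations Research*, 46(3):946–969, 2021.

[JLL] Guanyu Jin, Roger J. A. Laeven, and Henry Lam. A new distributionally robust optimization model based on maxiance regularization. Manuscript.

Volker Krätschmer. First order asymptotics of the sample average approximation method to solve risk averse stochastic programs. *Mathematical Programming*, 2024. doi:10.1007/s10107-023-02036-1.

Hongcheng Liu and Jindong Tong. Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming, 2024. arXiv:2401.00664.

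Jiří Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

Hien Duy Nguyen, Jacob Westerhout, and Xin Guo. On rates of convergence for sample average approximations without smoothness, 2026. arXiv:2604.25153.

R. Tyrrell Rockafellar and Roger J.-B. Wets. *Variational Analysis*. Springer, 1998.

Alexander Shapiro. Asymptotic analysis of stochastic programs. *Annals of Operations Research*, 30:169–186, 1991.

Tim van Erven, Peter D. Grünwald, Nishant A. Mehta, Mark D. Reid, and Robert C. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16:1793–1861, 2015.

Bart P. G. van Parys and Bert Zwart. Robust mean estimation for optimization: The impact of heavy tails, 2025. arXiv:2503.21421.

Abraham Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20(4):595–601, 1949.
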